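# Kernel-Free Change-Point Detection for Spatio-Temporal Hawkes Processes: The Optimal Order of Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a regional change in the base rate of a spatio-temporal point process on a torus, observed from an empty start. False alarms must be controlled without knowledge of the triggering kernel: the probability of an alarm by time $t$ may not exceed $t/A$ under any subcritical Hawkes process with constant base rate and translation-invariant kernel. We determine the optimal expected delay, up to constant factors, for change-points $\tau\le\sqrt A$. Suppose that the true kernel decays exponentially in time, is not spatially uniform, and has branching ratio $\alpha\ge0$ bounded away from one. For a planar region of finite perimeter with no translation symmetry, the optimal delay has order
$$
\log A\cdot\max\Big\{1,\ \min\Big\{(\log A)^{1/3},\ \frac{\log A}{\sqrt\tau},\ \frac1{\alpha^2}\Big\}\Big\}.
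$$
For Poisson data, an early change therefore costs $(\log A)^{4/3}$, and the classical order $\log A$ requires a pre-change record of length $(\log A)^2$. The lower bound comes from nearly critical processes that imitate the change. It is attained by a single rule, not computationally efficient, which compares the score of the observed events with the scores of all their delayed and shifted copies.

## I. Introduction

The benchmark in sequential change-point detection is logarithmic. When the distributions are known, a false alarm rate of $1/A$ costs a delay of order $\log A$ [2], [3]. Data-driven detectors aim to keep this tradeoff while assuming less about the data.

Zhou, Xie and Zhu [1] pursue this aim for spatio-temporal events, with a change confined to an unknown region. Their detector learns its scores from reference data and needs no parametric model. Their analysis takes the learned scores to be exact. It gives a run-length bound exponential in the threshold and a delay bound linear in it. We ask how good such guarantees can be, for any method, once the pre-change dynamics are unknown.

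The question matters because a local rise in activity has two possible explanations. In an earthquake catalog, it may come from a higher background rate or from a cascade of triggered events. If the triggering kernel is unknown, an alarm is evidence for the first explanation only when it rules out every version of the second.

This creates two difficulties. (*i*) A nearly critical process with slow, spatially narrow triggering tends to sustain whatever rate it has recently experienced, so it can follow a regional change at little statistical cost. (*ii*) The usual generalized likelihood ratio is unavailable, because kernels that spike at observed lags make the no-change likelihood unbounded.

We resolve both and obtain matching bounds. With $b=\log A$, the optimal delay in the setting of the abstract is
$$
\mathrm{EDD}\asymp b\cdot\max\big\{1,\ \min\{b^{1/3},\ b/\sqrt\tau,\ \alpha^{-2}\}\big\}.\tag{1}
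$$

The paper makes three contributions, all for the model and false alarm criterion of Section III.

(*i*) We prove a delay lower bound for every stopping rule, including rules that are told the alternative. For Poisson data it grows faster than $\log A$ whenever $\tau=o(\log^2A)$.

(*ii*) We introduce a statistic whose finite-sample false alarm guarantee holds for all translation-invariant subcritical kernels, without conditions on smoothness or memory. As in [1], it uses sums over events and never integrates an intensity.

(*iii*) We show that this statistic attains the lower bound up to constants. A tuned version does so for every region satisfying a mild boundary condition. One universal version does so for all regions with an exact boundary exponent, including those in (1).

Section II discusses earlier work and Section III states the problem. Section IV constructs the detector, and Section V gives the results. The proofs are in the Appendix.

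## II. Related Works

*a) Change Detection with an Unknown Pre-Change Law.* The classical lower bounds are due to Lorden [2] and Lai [3], and Mei [4] treats unknown pre-change parameters. E-detectors [5] give finite-sample control over composite classes. The closest general framework is that of Saha and Ramdas [6], who minimize point-null e-processes over the no-change class. In their i.i.d. examples, a pre-change record much longer than $\log A$ suffices for logarithmic delay. We use the same principle of minimizing over the null. For Poisson data and Hawkes nulls, the required length turns out to be $\log^2A$. Our false alarm criterion is the fixed-horizon inequality that Ramdas [7] advocates, following Yakir.

*b) Change Detection for Point Processes.* Likelihood-based procedures for Hawkes networks [8], [9] work with a specified parametric pre-change model. Nonparametric results cover time series of Poisson patterns [10] and abrupt jumps in an otherwise smooth rate [11]. Our problem comes from [1]. To our knowledge, no earlier work determines the optimal delay when false alarms are controlled uniformly over triggering kernels.

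*c) Self-Excitation Versus Heterogeneity.* The ambiguity between clustering and heterogeneity goes back at least to Bartlett [12]. Fitted Hawkes models appear critical when the background has regime shifts [13] or spatial variation [14], and this observation is the idea behind our lower bound. Sornette [15] studies the related confusion between exogenous surges and supercritical episodes. Herrera-Marín [16] uses divergence bounds to show that the distance to criticality can be unlearnable. We quantify how much evidence separates a regional change from the entire Hawkes class. Shifted copies of a point pattern also appear in toroidal shift tests [17], where their use is justified by stationarity and independence. Here they bound an unknown compensator.

## III. Problem Setup and Preliminaries

### A. Spatio-Temporal Point Processes

Let $\mathcal S=\mathbb R^d/\mathbb Z^d$ with $d\ge1$, and let $\mathcal X=(0,\infty)\times\mathcal S$. We write $x=(t,s)$ for points, $z=(u,v)$ for lags, and $|v|$ for the $\ell_\infty$ distance from $v$ to zero. Functions on $\mathcal X$ are extended by zero to $\mathbb R\times\mathcal S$.

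For a point process $N$ on $\mathcal X$, put
$$
N(g)=\sum_{x\in N}g(x),\qquad (g*N)(x)=\sum_{y\in N}g(x-y),\qquad \check g(z)=g(-z).
$$
A function is *balanced* if its integral over $\mathcal S$ is zero at every time.

### B. Problem Setup for Kernel-Free Detection

We test between two descriptions of the conditional intensity:
$$
\begin{aligned}
H_0:&\quad \lambda=\mu'+\kappa'*N\ \text{ for a constant }\mu'>0\text{ and some }\kappa'\ge0\text{ on }\mathcal X\text{ with }\textstyle\int\kappa'<1,\\
H_1:&\quad \lambda=\mu+\alpha\kappa*N,\qquad \mu(t,s)=\mu_0+\Delta\,\mathbf 1\{t>\tau\}\mathbf 1_\Omega(s),\quad \Delta=\mu_1-\mu_0 .
\end{aligned}
$$
Let $\mathcal Q$ be the set of laws in $H_0$, and let $\mathbb P_\tau$ be the law in $H_1$. The cases $\alpha=0$ and $\alpha>0$ correspond to Examples 1 and 2 of [1].

A possibly randomized stopping time $\nu$ is *$A$-valid* if
$$
\mathbb Q(\nu\le t)\le t/A\qquad\text{for all }t>0\text{ and all }\mathbb Q\in\mathcal Q.\tag{2}
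$$
An exponential run length with mean $A$, the approximation used for calibration in [1], satisfies this inequality. We make no claim under a constraint on the mean run length alone, which can allow frequent early false alarms [7].

As in [1], performance is measured by $\mathrm{EDD}=\mathbb E_\tau[\nu-\tau\mid\nu>\tau]$. Throughout, $b=\log A$ and $\omega(v)=|\Omega\triangle(\Omega+v)|$.

**Assumption 1.**

1. The rates $\mu_0,\mu_1$ are positive and distinct, and $0\le\alpha\le\bar\alpha<1$.
2. The kernel $\kappa$ is a probability density on $\mathcal X$ with $\kappa(u,v)\le C_0e^{-u/C_0}$. It is not almost everywhere equal to a function of $u$ alone.
3. The region satisfies $0<|\Omega|<1$ and $\omega(v)\le C_0|v|^\gamma$ for some $\gamma\in(0,1]$.

This assumption restricts only the alternative. Constants $c,C$, and those implicit in $\asymp$, may depend on $d,\mu_0,\mu_1,\bar\alpha,\kappa,\Omega$. They never depend on $A$, $\tau$ or $\alpha$.

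We say that $\Omega$ has *exact exponent* $\gamma$ if $\omega(v)\asymp|v|^\gamma$ on $\mathcal S$.

**Example 1.** Let $\Omega$ have finite perimeter and no translation symmetry, meaning that $\omega(v)>0$ for $v\ne0$. The square simulated in [1] is such a region. Finite perimeter gives $\omega(v)\le C|v|$. For small $v\neq0$, choose an integer $j\asymp1/|v|$ with $|jv|\ge1/4$. Continuity and subadditivity of $\omega$ give $\omega(v)\ge\omega(jv)/j\ge c|v|$. Thus $\Omega$ has exact exponent $1$.

### C. The Blur Profile

For $0<m\le1$, define
$$
\mathcal E(m)=\min\Big\{\|\mathbf 1_\Omega-k*\mathbf 1_\Omega\|_2^2:\ 0\le k\le 1/m,\ \int_{\mathcal S}k=1\Big\},\tag{3}
$$
and put $\mathcal E(m)=\mathcal E(1)=|\Omega|(1-|\Omega|)$ for $m>1$. This is the least distortion of $\Omega$ caused by a blur spread over volume at least $m$. The delay will be governed by
$$
D^*(b,\tau)=\inf\Big\{D>0:\ D\,\mathcal E\Big(\frac{\tau+D}{b^2}\Big)\ge b\Big\}.\tag{4}
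$$
Since $\mathcal E$ is nondecreasing and $0<\mathcal E(1)\le1/4$, we have $4b\le D^*(b,\tau)\le b^2$ for large $b$.

## IV. Methodology

### A. The Shifted-Copy Statistic

A *step function* is a finite rational combination of indicators of half-open boxes with rational corners. A *design* consists of:

- an interval $J=(t_1,t_2]$ with integers $0\le t_1<t_2$;
- a balanced step function $\theta$ that vanishes outside $J\times\mathcal S$;
- a balanced step function $\psi$ that vanishes for $u\le0$.

A design defines the predictable, balanced score $f$ by
$$
f^\circ=\theta+\mathbf 1_J\cdot(\psi*N),\qquad f(t,s)=f^\circ(t,s)\,\mathbf 1\Big\{\sup_{s'}|f^\circ(t,s')|\le\tfrac12\Big\}.
$$
Its statistic, which is observable at time $t_2$, is
$$
Z=\sum_{x\in N}\log\big(1+f(x)\big)-\operatorname*{ess\,sup}_{z\in\mathcal X}\ \sum_{x\in N}f(x+z).\tag{5}
$$
Under $H_0$, the triggered part of the intensity is a mixture, of total weight below one, of delayed and shifted copies of the events. If the events score better than every such copy, no kernel can explain them.

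### B. The Stopping Rule

Give each design a penalty $\mathrm{pen}\in[0,\infty]$ with $\sum e^{-\mathrm{pen}}\le1$, and stop at
$$
\nu=\min\{t_2:\ \text{some design ending at }t_2\text{ has }Z\ge b+\mathrm{pen}\}.\tag{6}
$$

The *universal rule* uses a description-length penalty, in the manner of [18]. Its penalty is the length of a prefix-free binary listing of $t_1$, $t_2-t_1$, and the boxes and coefficients, with the times in $\theta$ measured from $t_1$. Suppose that a design has $n$ boxes and that all listed numbers except $t_1$ have numerators and denominators of size $B^{O(1)}$. Its penalty is then $O(\log(2+t_1)+n\log B)$. The only input to this rule is $A$.

## V. Theoretical Results

We begin with false alarms.

**Lemma 1 (False alarm rate).** *For every design and every $\mathbb Q\in\mathcal Q$, we have $\mathbb E_{\mathbb Q}e^Z\le1$. Hence the rule (6) satisfies $\mathbb Q(\nu<\infty)\le1/A$ and is $A$-valid.*

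The geometry of the region enters through the next lemma.

**Lemma 2 (Blur profile).** *Under Assumption 1:*

1. *The minimum in (3) is attained by an even density, and $0<\mathcal E(m)\le Cm^{\gamma/d}$.*
2. *$\mathcal E(2m)\le C\,\mathcal E(m)$ for all $m>0$.*
3. *If $\Omega$ has exact exponent $\gamma$, then $\mathcal E(m)\asymp m^{\gamma/d}$ on $(0,1]$, and*
$$
D^*(b,\tau)\asymp b\max\big\{1,\min\{b^{\gamma/(d+\gamma)},(b^2/\tau)^{\gamma/d}\}\big\}.
$$

The lower bound rests on a no-change process that imitates the alternative.

**Lemma 3 (Imitation).** *Under Assumption 1, for all $L\ge1$ and $m,D>0$ there is $\mathbb Q\in\mathcal Q$ such that, for the observations up to time $\tau+D$,*
$$
\mathrm{KL}(\mathbb P_\tau\|\mathbb Q)\le C\Big[L+\frac{\tau+D}{Lm}+D\big(\mathcal E(m)+\alpha^2\big)\Big].\tag{7}
$$

The imitating process replaces the base rate by a moving average of past events, taken over duration $L$ and spatial volume $m$. The terms of (7) are, in order, the cost of its slow response, its sampling noise, the blurring of $\Omega$, and the bias caused by true offspring.

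**Theorem 1 (Lower bound).** *Under Assumption 1, for all sufficiently large $A$ and all $0\le\tau\le\sqrt A$, every $A$-valid stopping time satisfies*
$$
\mathrm{EDD}\ \ge\ c\,\min\{D^*(b,\tau),\ b/\alpha^2\}.
$$
*The stopping time may depend on all parameters of the alternative.*

**Theorem 2 (Upper bound).** *Under Assumption 1, for all sufficiently large $A$ and all $0\le\tau\le\sqrt A$:*

1. *For a penalty that depends on $A$ and on the alternative, including $\tau$, the rule (6) satisfies*
$$
\mathrm{EDD}\ \le\ C\,\min\{D^*(b,\tau),\ b/\alpha^2\}.
$$
2. *If $\Omega$ has exact exponent $\gamma$, the universal rule satisfies the same bound.*

Combining the two theorems with Lemma 2 gives the explicit rate.

**Corollary 1.** *Let Assumption 1 hold and let $\Omega$ have exact exponent $\gamma$. For large $A$, uniformly in $\tau\in[0,\sqrt A]$ and $\alpha\in[0,\bar\alpha]$,*
$$
\inf_{\nu\ A\text{-valid}}\mathrm{EDD}\ \asymp\ b\max\Big\{1,\ \min\Big\{b^{\frac{\gamma}{d+\gamma}},\ \Big(\frac{b^2}{\tau}\Big)^{\frac\gamma d},\ \frac1{\alpha^2}\Big\}\Big\},
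$$
*and the universal rule attains this order.*

Formula (1) is the case $d=2$, $\gamma=1$. The results have two further consequences.

(*i*) The shape of the region affects the exponent. For Poisson data and $\tau=0$, a square has optimal delay of order $b^{4/3}$. A strip around the torus has the blur profile of an interval in dimension one, so its optimal delay has order $b^{3/2}$. With a known model, the delay would depend on the region only through its area.

(*ii*) Spillover helps a kernel-free detector. In [1, Corollary 1], where the scores are exact, self-excitation reduces the drift by the factor $1-\alpha$. Under (2), any fixed $\alpha>0$ improves the delay for an early change on a square from $b^{4/3}$ to $b$. Visible clusters use up part of the branching ratio, and an imitating process needs almost all of it.

**Remark 1 (Reference data).** Suppose that the detector also receives an independent pre-change stream of length $n_0$, as in [1], and that both streams follow $\mathbb Q$ in (2). Theorem 1 then holds with $D^*(b,\tau+n_0)$ in place of $D^*(b,\tau)$. For Poisson data, no way of learning scores or calibrating thresholds can therefore combine (2) with a delay $O(\log A)$ unless $\tau+n_0\ge c\log^2A$.

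## VI. Conclusion

We have determined the order of the optimal delay for a regional base-rate change under the kernel-free guarantee (2), Assumption 1 and $\tau\le\sqrt A$. Logarithmic delay is possible exactly when the pre-change record has length at least of order $\log^2A$ or the true branching ratio is bounded away from zero.

Several questions remain. (*i*) The universal rule searches over a very large family of designs, and we do not give an efficient implementation. (*ii*) Our constants are not sharp. (*iii*) We do not treat boundary effects, an unobserved past, or the accuracy of region localization.

## Appendix

### A. Proof of Lemma 1

For predictable $f$ with $|f|\le1/2$, the exponential of $N(\log(1+f))-\int f\lambda$, accumulated up to time $t$, is a nonnegative local martingale started at one [19]. Its expectation is therefore at most one.

Since $f$ is balanced, under $\mathbb Q$ we have
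$$
\int f\lambda=\int_{\mathcal X}\kappa'(z)\,N(f(\cdot+z))\,dz\le\operatorname*{ess\,sup}_zN(f(\cdot+z)).
$$
The inequality uses $\int\kappa'<1$ and the fact that the supremum is nonnegative, because the sum vanishes for $u>t_2$. Thus $\mathbb E_{\mathbb Q}e^Z\le1$.

Markov's inequality and a union bound give $\mathbb Q(\nu<\infty)\le e^{-b}$. Since $\nu\ge1$, (2) follows. ∎

### B. Proof of Lemma 2

Put $a_\xi=|\widehat{\mathbf 1_\Omega}(\xi)|^2$ for $\xi\in\mathbb Z^d$. The objective in (3) equals $\sum a_\xi|1-\hat k(\xi)|^2$, and
$$
\omega(v)=2\sum_\xi a_\xi(1-\cos2\pi\xi\cdot v).
$$

*Part 1.* A minimizer exists by weak compactness in $L^2$. Symmetrizing it replaces $\hat k$ by its real part, which does not increase the objective. The minimum is positive, because $\hat k(\xi)\ne1$ for a density $k$ and $\xi\ne0$. For $k$ uniform on the centered cube of volume $m$, Jensen's inequality bounds the objective by $\int k\omega\le Cm^{\gamma/d}$.

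*Part 2.* For $m\ge1/4$, use monotonicity and $\mathcal E(1/4)>0$. For $m<1/4$ we use the level-set method of Halász [20].

Let $k$ be an even minimizer, so that $\sum\hat k^2\le1/m$. The function
$$
(1-\hat k(\xi)^2)^{1/2}=\Big(\tfrac12\int|1-e^{2\pi i\xi\cdot v}|^2(k*k)(v)\,dv\Big)^{1/2}
$$
is subadditive in $\xi$. Let $E=\{\xi:1-\hat k(\xi)^2\le2^{-10}\}$. Its 16-fold sumset lies in $\{\hat k^2\ge3/4\}$, so it has at most $4/(3m)$ elements. In $\mathbb Z^d$ this sumset has at least $16(|E|-1)+1$ elements. Hence $|E|\le1+1/(12m)$.

For a large absolute constant $j$, it follows that
$$
\|k^{*2j}\|_\infty\le\sum\hat k^{2j}\le|E|+(1-2^{-10})^{j-1}/m\le1/(2m).
$$
Telescoping gives $\|\mathbf 1_\Omega-k^{*2j}*\mathbf 1_\Omega\|_2\le2j\sqrt{\mathcal E(m)}$. Thus $\mathcal E(2m)\le4j^2\mathcal E(m)$.

*Part 3.* Averaging $\omega$ over the centered cube of side $\min(1,1/K)$ gives $\sum_{|\xi|>K}a_\xi\le CK^{-\gamma}$. Dyadic summation then gives $\sum_{|\xi|\le K}a_\xi|\xi|^2\le CK^{2-\gamma}$.

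Take any probability measure on a shell $\{\ell<|v|\le2\ell\}$, and let $y_\xi$ be its average of $1-\cos2\pi\xi\cdot v$. The lower bound on $\omega$ gives $\sum a_\xi y_\xi\ge c\ell^\gamma$. The frequencies $|\xi|\le\delta/\ell$ contribute at most $C\delta^{2-\gamma}\ell^\gamma$, which is at most $c\ell^\gamma/2$ for a small fixed $\delta$. Cauchy–Schwarz on the remaining frequencies yields $\sum a_\xi y_\xi^2\ge c\ell^\gamma$.

An even admissible $k$ has mass at least $1/2$ outside the centered cube of volume $m/2$. Therefore, for some $i\ge0$, it has mass $w\ge c(i+1)^{-2}$ on the shell with $\ell=2^{i-1}(m/2)^{1/d}$. For the normalized restriction of $k$ to this shell, $1-\hat k(\xi)\ge wy_\xi$. Consequently
$$
\mathcal E(m)\ge c(i+1)^{-4}2^{i\gamma}m^{\gamma/d}\ge cm^{\gamma/d}.
$$

Up to constants, the condition in (4) now says that $D\ge b$ and that either $D(\tau/b^2)^{\gamma/d}\ge b$ or $D(D/b^2)^{\gamma/d}\ge b$. Solving for $D$ completes the proof. ∎

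### C. Moments Under the Alternative

Under $\mathbb P_\tau$, the process is a union of translated i.i.d. clusters, rooted at the points of a Poisson process with intensity $\mu$ [21]. The cluster size is the total progeny of a Poisson($\alpha$) branching process. It has an exponential moment uniformly in $\alpha\le\bar\alpha$.

Let $R=\sum_{j\ge1}(\alpha\kappa)^{*j}$. Choosing a small $c>0$ with $\bar\alpha\int e^{cu}\kappa<1$ shows that $0\le R(u,v)\le C\alpha e^{-cu}$. The mean density $r=\mu+R*\mu$ lies between two positive constants on $\mathcal X$, and
$$
r(t,s)=r_0(t)+\Delta\,\rho(t-\tau,s).\tag{8}
$$
Both $r_0$ and $\rho$ vanish for $t\le0$. They increase in $t$ to $\mu_0/(1-\alpha)$ and $\rho_\infty(s)$ respectively, with errors $O(e^{-ct})$. Writing $\bar\kappa(v)=\int\kappa(u,v)\,du$, we have
$$
\rho_\infty-\alpha\bar\kappa*\rho_\infty=\mathbf 1_\Omega,\qquad \rho(t,\cdot)=\mathbf 1_\Omega+O(\alpha)\quad(t>0).\tag{9}
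$$

Put $\tilde N=N-r\,dx$. The martingale measure $\mathsf M=N-\lambda\,dx$ satisfies $\operatorname{Var}\mathsf M(g)=\int g^2r$ and $\tilde N=\mathsf M+R*\mathsf M$. The covariance measure of $N$ therefore consists of $r$ on the diagonal and the density
$$
\sigma(x,y)=R(x-y)r(y)+R(y-x)r(x)+\int R(x-y')R(y-y')r(y')\,dy'.\tag{10}
$$
In particular, $0\le\sigma(x,y)\le C\alpha e^{-c|t(x)-t(y)|}$.

**Lemma 4.**

1. *If $\|g\|_\infty\le c$, then $\log\mathbb Ee^{\tilde N(g)}\le C\|g\|_2^2$. For bounded $g$, $\|\tilde N(g)\|_{L^q}\le C_q(\|g\|_2+\|g\|_\infty)$.*
2. *Let $l\ge2$, $1\le n\le T$ and $|\mathcal A|\le T$, and let $0\le g\le1$ satisfy $\int g\le n$. Suppose that*
$$
|H(x_1,\dots,x_l)|\le\mathbf 1_{\mathcal A}(x_1)\prod_{i=2}^lg(x_1-x_i).
$$
*Then $X=\int H\,d\tilde N^{\otimes l}$ satisfies*
$$
|\mathbb EX|\le C_lTn^{l/2-1},\qquad \|X-\mathbb EX\|_{L^q}\le C_{l,q}\sqrt{Tn^{l-1}}.
$$

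*Proof.* Let $\mathcal C$ be a cluster rooted at the origin, and put $W_y=\sum_{x\in\mathcal C}g(y+x)$. Then
$$
\log\mathbb Ee^{\tilde N(g)}=\int\mathbb E(e^{W_y}-1-W_y)\,\mu(y)\,dy.
$$
Use $e^W-1-W\le W^2e^{|W|}$, together with $|W_y|\le c|\mathcal C|$ and $W_y^2\le|\mathcal C|\sum_x g(y+x)^2$. This proves the exponential bound. Applying it to $\pm cg/(\|g\|_2+\|g\|_\infty)$ gives the moment bound.

For Part 2, the $j$th cumulant measure of $N$ is $\int\mathbb E[(\sum_{x\in\mathcal C}\delta_{y+x})^{\otimes j}]\,\mu(y)\,dy$. It is positive, and each of its one-point marginals has density at most $C\,\mathbb E|\mathcal C|^j$.

Arrange the variables of $q$ copies of $X$ in $q$ rows. The product formula for cumulants [22] expresses $\operatorname{cum}_qX$ as a sum over the partitions of these $lq$ variables that connect all rows. Each term integrates $H^{\otimes q}$ against one cumulant measure per block. Since $\tilde N$ is centered, no block is a singleton, so there are at most $lq/2$ blocks.

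The factors $g$ form a connected graph on the blocks. Keep a spanning tree, rooted at a block that carries a factor $\mathbf 1_{\mathcal A}$, and bound all other factors by one. Integrating out the leaves one at a time costs $Cn$ each, and the root costs $CT$. Thus
$$
|\operatorname{cum}_qX|\le CTn^{lq/2-1}.
$$
For $q\ge2$ this is at most $C(Tn^{l-1})^{q/2}$, because $n\le T$. Expressing even central moments through cumulants finishes the proof. ∎

### D. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Put $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. By the likelihood formula [19], the divergence between laws with intensities $\lambda$ and $\lambda'$ is $\mathbb E\int\mathrm{kl}(\lambda,\lambda')$. We use
$$
\mathrm{kl}(x+w,y+w)\le\mathrm{kl}(x,y)\le(x-y)^2/y\qquad(w\ge0).
$$
The null with base rate $\mu_0$ and kernel $\alpha\kappa$ has divergence at most $CD$. This proves (7) if $m>1$ or $Lm<4$.

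Otherwise, let $n=Lm$, let $k$ minimize (3), and set
$$
k_L(u,v)=L^{-1}e^{-u/L}k(v),\qquad \mu'=n^{-1/2},\qquad \kappa'=\alpha\kappa+(1-\alpha)(1-n^{-1/2})k_L.
$$
Since $\int\kappa'<1$, this defines a law $\mathbb Q\in\mathcal Q$. With $Y=k_L*N$ and $\Lambda=\mu'+(1-\alpha)(1-n^{-1/2})Y$,
$$
\mathrm{KL}(\mathbb P_\tau\|\mathbb Q)\le\int_0^{\tau+D}\!\!\int_{\mathcal S}\mathbb E\,\mathrm{kl}(\mu,\Lambda).
$$

We have $\mathbb EY\le C$ and $\operatorname{Var}Y\le C\|k_L\|_2^2\le C/n$. The contribution of the cluster roots to $Y(t,s)$ is a Poisson sum with terms in $[0,1/n]$ and mean at least $c\min(1,t/L)$. Chernoff's bound gives
$$
\mathbb P_\tau\big(\Lambda(t,s)<c\min(1,t/L)\big)\le e^{-cn\min(1,t/L)}.
$$
Also, $\Lambda\ge n^{-1/2}$ always.

For $t<L$ these bounds give
$$
\mathbb E\,\mathrm{kl}(\mu,\Lambda)\le C\big[1+\log(L/t)+e^{-cnt/L}\log n\big],
$$
which integrates to at most $CL$. For $t\ge L$ they give
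$$
\mathbb E\,\mathrm{kl}(\mu,\Lambda)\le C\,\mathbb E(\mu-\Lambda)^2+C\sqrt n\,e^{-cn}\le C\big(\mu-(1-\alpha)k_L*r\big)^2+C/n.
$$

By (8) and (9), $(1-\alpha)r=\mu+O(e^{-ct})+O(\alpha)\mathbf 1\{t>\tau\}$ on $\mathcal X$. Moreover,
$$
k_L*\mu=\mu_0(1-e^{-t/L})+\Delta\,\mathbf 1\{t>\tau\}(1-e^{-(t-\tau)/L})\,k*\mathbf 1_\Omega.
$$
The squared bias therefore integrates to at most $C[L+D(\mathcal E(m)+\alpha^2)]$. This proves (7). ∎

*Proof of Theorem 1.* Let $D_1=\min\{D^*(b,\tau)/2,\ b/\alpha^2\}$. For small constants $\delta,\delta'$, take
$$
L=\delta b,\qquad m=\frac{\tau+D_1}{\delta^2b^2},\qquad D=\delta'D_1.
$$
By (4) and Lemma 2(2), $D_1\mathcal E(m)\le C_\delta b$. Lemma 3 then gives a null with divergence at most $Cb[2\delta+\delta'(C_\delta+1)]$. Choose $\delta$ and then $\delta'$ so that this is below $b/5$.

Suppose that $\mathrm{EDD}\le D/2$. Markov's inequality gives $\mathbb P_\tau(\nu\le\tau+D)\ge1/2$, whereas (2) gives $\mathbb Q(\nu\le\tau+D)\le(\sqrt A+b^2)/A$. By data processing, the divergence is at least
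$$
\tfrac12\log\frac A{\sqrt A+b^2}-\log2=\frac b4-O(1).
$$
This is a contradiction for large $A$. ∎

For Remark 1, apply the same $\mathbb Q$ to the reference stream. The calculation in Lemma 3, with no post-change period, adds at most $C[L+n_0/(Lm)]$ to the divergence. Then replace $\tau$ by $\tau+n_0$ in the definitions of $D_1$ and $m$.

### E. Proof of Theorem 2

For a large integer $B$, we construct designs whose statistic exceeds $cB$ with high probability. Lemma 5 reduces this to a deterministic drift calculation. Lemma 6 handles copies that are shifted far enough to blur $\Omega$. Lemmas 7 and 8 handle the remaining copies in two different ways.

Given a design, put
$$
T=t_2-t_1,\qquad\bar\theta=\theta+\mathbf 1_J(\psi*r),\qquad H_z(x,y)=\mathbf 1_J(x+z)\psi(x+z-y),
$$
and let $F(z)=N(f^\circ(\cdot+z))$. The *drift* is $I(z)=\mathbb EF(0)-\mathbb EF(z)$. Since $\psi(0)=0$,
$$
I(z)=\int[\bar\theta(x)-\bar\theta(x+z)]\,r(x)\,dx-\psi(z)\int\mathbf 1_J(x+z)\,r(x)\,dx+\Phi(0)-\Phi(z),\tag{11}
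$$
where $\Phi(z)=\iint H_z\,\sigma$. The middle term arises because each copied event is scored against its own original. By (10),
$$
|\Phi(u,v)|\le C\alpha T\int|\psi(u',v')|\,e^{-c|u-u'|}\,du'dv'.\tag{12}
$$

**Lemma 5 (Concentration).** *Fix $K\ge1$ and $\eta\in(0,1]$. Let $B$ be sufficiently large, with $\log(2+\tau)\le\eta^2B$. Suppose that a design has $t_1\le\tau+1$ and satisfies the following conditions for some $\varepsilon$ and $n$.*

*(a) $B\le T\le B^K$, at most $B^K$ boxes are used, and $\psi=0$ for $u>KB$.*

*(b) $\|\psi\|_\infty\le\varepsilon$, $\|\psi\|_1\le\varepsilon n$, $1\le n\le KT/B$, and $\varepsilon^2nT\le K\eta^2B$.*

*(c) $\|\theta\|_\infty\le K$, $\|\bar\theta\|_2^2\le K\eta^2B$, and $\|\check\psi*(\mathbf 1_J\,r(\cdot-z))\|_2^2\le KB$ for all $z\in\mathcal X\cup\{0\}$.*

*Put $u_0=T+(K+1)B$, and let $G$ be the supremum of $N(|f-f^\circ|(\cdot+z))$ over lags with $0\le u\le u_0$. Then, with probability at least $1-B^{-3}$,*
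$$
Z\ge\inf_{z\in\mathcal X}I(z)-C_K\eta^2B-2G,
$$
*where $C_K$ does not depend on $\eta$.*

*Proof.* Constants may depend on $K$, and "with high probability" means with failure probability $O(B^{-4})$. Condition (b) implies $\varepsilon n\le K$.

*Step 1: Short lags.* Partition $(0,u_0]\times\mathcal S$ into $B^{O(1)}$ cells of side at most $\zeta=B^{-K'}$, with $\psi$ constant on each cell. For a given cell, let $\theta^+$ and $H^+$ be the pointwise suprema of $\theta(\cdot+z)$ and $H_z$ over that cell. On the cell,
$$
F(z)\le F^+:=N(\theta^+)+\iint H^+\,dN\,dN.
$$

The envelopes differ from $\theta(\cdot+z)$ and $H_z$ only within distance $\zeta$ of a box face or an endpoint of $J$. These sets have measure $B^{O(1)}\zeta$, with an exponent independent of $K'$. The same holds on the diagonal $x=y$, because $\psi$ is constant on the cell. Since $r$ and $\sigma$ are bounded, a large $K'$ gives $\mathbb EF^+\le\mathbb EF(z)+1$.

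Expanding $N=\tilde N+r\,dx$ gives $F^+-\mathbb EF^+=\tilde N(g)+X-\mathbb EX$, where $X=\iint H^+d\tilde Nd\tilde N$. The function $g$ is bounded by a constant and lies within $L^2$ distance one of
$$
\bar\theta(\cdot+z)+\check\psi*(\mathbf 1_J\,r(\cdot-z)).
$$
By (b), (c) and Lemma 4,
$$
\|F^+-\mathbb EF^+\|_{L^q}\le C_q(\sqrt B+\varepsilon\sqrt{Tn})\le C_q\sqrt B.
$$
The same bound holds for $F(0)$. Take $q$ large and apply a union bound over the cells. With high probability,
$$
F(0)\ge\mathbb EF(0)-B^{2/3},\qquad F(z)\le\mathbb EF(z)+B^{2/3}\quad(0<u\le u_0).
$$

*Step 2: The quadratic term.* We have $f^2\le2\bar\theta^2+2\cdot\mathbf 1_J(\psi*\tilde N)^2$. Consider the three variables
$$
N(\bar\theta^2),\qquad\int\mathbf 1_J(\psi*\tilde N)^2\,dx,\qquad\int\mathbf 1_J(\psi*\tilde N)^2\,d\tilde N.
$$
Lemma 4(1) applies to the first. Lemma 4(2) with $l=2$ applies to the second, since $|\psi|*|\check\psi|$ is at most $\varepsilon^2n$ and has integral at most $\varepsilon^2n^2$. Lemma 4(2) with $l=3$ applies to the third.

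Each variable has mean at most $C\eta^2B$. Each has centered $L^q$ norm at most $C_q(\sqrt B+\varepsilon^2n^{3/2}\sqrt T)\le C_q\sqrt B$. Hence, with high probability,
$$
N(f^2)+\|f\|_2^2\le C\eta^2B.\tag{13}
$$

*Step 3: Long lags.* For $u>u_0$, the sum $N(f(\cdot+z))$ involves only events before $t_0=t_1-(K+1)B$. It vanishes if $t_0\le0$, so assume $t_0>0$.

The function $f$ depends only on events after $t_0+B$. By the bound on $R$, the expected number of these events in clusters rooted before $t_0$ is $O(e^{-cB})$. Thus, with high probability, $f$ equals the score $f'$ computed from the clusters rooted after $t_0$. This $f'$ is independent of the events before $t_0$.

With high probability, $\|f'\|_2^2\le C\eta^2B$ and $f'$ has only $B^{O(1)}$ faces, since the number of events in $(t_0,t_2]$ is $B^{O(1)}$. Condition on such an $f'$.

Cover the lags $u_0<u\le t_2$ by $(2+\tau)B^{O(1)}\le e^{2\eta^2B}$ cells. Choose them small enough that the upper envelope $g$ of $f'(\cdot+z)$ on a cell is within $L^1$ distance one of each member. The function $f'$ is balanced, and $r$ is spatially constant before $t_0\le\tau$. Therefore $\int gr\le C$. Also $|g|\le1/2$ and $\|g\|_2^2\le C\eta^2B$.

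Lemma 4(1) now gives $\mathbb P_\tau(N(g)>C'\eta^2B\mid f')\le e^{-3\eta^2B}$ for a large constant $C'$. With high probability, all long lags therefore satisfy $N(f(\cdot+z))\le C'\eta^2B$.

*Step 4: Conclusion.* For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. The first sum in (5) is thus at least $F(0)-G-N(f^2)$. At short lags, the second sum is at most $F(z)+G$. Finally, $\sup_z\mathbb EF(z)\ge0$, because $F(z)=0$ for $u>t_2$. Steps 1–3 give the claim. ∎

From now on, $\tau'=\lceil\tau\rceil$. Divide $\mathcal S$ into pixels of side $h$, where $1/h$ is an integer of size $B^{O(1)}$, and put $\chi=h^\gamma+B^{-2}$.

For a balanced function $g$ on $\mathcal S$, form $[g]$ by averaging over pixels, rounding to multiples of $B^{-2}$, and subtracting the mean. This increases the $L^2$ and $L^\infty$ norms by at most $2B^{-2}$. If $\|g(\cdot+v)-g\|_1\le C\omega(v)$ for all $v$, then $\|[g]-g\|_1\le C\chi$.

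**Lemma 6 (Boundary score).** *Let $m\in(0,1]$ satisfy $C_0h^\gamma\le\mathcal E(m)/2$, and let $D\le B^4$ be a positive integer. There are a union of pixels $V$ with $|V|\le m$ and a balanced step function $\theta_{m,D}$ on $(\tau',\tau'+D]\times\mathcal S$ such that*
$$
\|\theta_{m,D}\|_\infty\le3,\qquad \|\theta_{m,D}\|_2^2\le C(D\mathcal E(m)+1),
$$
*and, for every $z\in\mathcal X$,*
$$
\int[\theta_{m,D}(x)-\theta_{m,D}(x+z)]\,r(x)\,dx\ge\frac{|\Delta|}2D\,\mathcal E(m)\,\mathbf 1\{u\ge D\text{ or }v\notin V\}-C(1+D\chi).
$$

*Proof.* Let $k$ be an even minimizer in (3), and put $\varphi=\mathbf 1_\Omega-k*\mathbf 1_\Omega$. Define
$$
p(v)=\int\varphi(s+v)\mathbf 1_\Omega(s)\,ds=\sum_\xi a_\xi(1-\hat k(\xi))\cos2\pi\xi\cdot v.
$$
The coefficients are nonnegative, so $p\le p(0)$.

The function $k*\mathbf 1_\Omega$ is the projection of $\mathbf 1_\Omega$ onto a convex set. Hence every admissible density $k'$ satisfies
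$$
p(0)-\int k'p=\langle\varphi,\mathbf 1_\Omega-k'*\mathbf 1_\Omega\rangle\ge\|\varphi\|_2^2=\mathcal E(m).
$$
Taking $k'=1$ gives $p(0)\ge\mathcal E(m)$. The set $\{p>p(0)-\mathcal E(m)\}$ has measure below $m$, since otherwise its uniform density would violate the inequality.

Let $V$ be the union of the pixels that meet $\{p>p(0)-\mathcal E(m)/2\}$. Since $|p(v)-p(v')|\le\omega(v-v')$, the set $V$ lies in $\{p>p(0)-\mathcal E(m)\}$. Thus $|V|\le m$.

Now put
$$
\varphi^\sharp(s)=\varphi(s)-\alpha\int\bar\kappa(v)\varphi(s+v)\,dv,\qquad\theta_{m,D}=\operatorname{sgn}(\Delta)\,\mathbf 1_{(\tau',\tau'+D]}\cdot[\varphi^\sharp].
$$
The norm bounds follow from $\|\varphi^\sharp\|_\infty\le2$ and $\|\varphi^\sharp\|_2^2\le4\mathcal E(m)$. By (9), $\int\varphi^\sharp(s+v)\rho_\infty(s)\,ds=p(v)$. Balance removes the term $r_0$ in (8), so
$$
\int\theta_{m,D}(x+z)\,r(x)\,dx=|\Delta|(D-u)_+\,p(v)+O(1+D\chi)\qquad(u\ge0).
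$$
The difference $Dp(0)-(D-u)_+p(v)$ is always nonnegative. It is at least $D\mathcal E(m)/2$ if $u\ge D$ or $v\notin V$. ∎

In the next two lemmas, $A$ is large and $B\ge C_1b$ for a large constant $C_1$. All chosen constants are rational. Each design uses $O(h^{-d})$ boxes, and its listed numbers other than $t_1$ have numerators and denominators of size $B^{O(1)}$.

**Lemma 7 (First design).** *If $\chi=o(B/D^*(B,\tau))$, there is a design with $t_2\le\tau+CD^*(B,\tau)$ and $\mathbb P_\tau(Z<cB)\le2B^{-3}$.*

*Proof. Step 1: Construction.* Let $M$ be a large integer, and let $\delta\le1/4$ and $\eta$ be small. Put
$$
D_0=\lceil D^*(B,\tau)\rceil+1,\qquad m=\delta\min\{1,(\tau+D_0)/B^2\},\qquad D=\lceil B/\mathcal E(m)\rceil.
$$
By (4) and Lemma 2(2), $D\le C_\delta D_0$. Hence $\chi=o(\mathcal E(m))$ and $D\chi=o(B)$.

Take $t_1=(\tau'-B^2)_+$ and $t_2=\tau'+D_0+D$. Then $4B\le T\le C_\delta B^2$ and $m\le\delta\min\{1,T/B^2\}$. Let $V$ be the set that Lemma 6 gives for this $m$. With $\varepsilon=\eta B/T$ and $n=T/B$, define
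$$
\theta=\eta(\theta_{1,B}+\theta_{m,D}),
$$
$$
\psi(u,v)=-\varepsilon\Big(\mathbf 1_{(0,B]}(u)-\frac1M\mathbf 1_{(B,(M+1)B]}(u)\Big)\big(\mathbf 1_V(v)-|V|\big).
$$

We have $\|\psi\|_1\le4\varepsilon Bm\le4\delta\eta$. Since $\psi$ integrates to zero in $u$, its primitive in $u$ has $L^1$ norm at most $4(M+1)\delta\eta B$. By (8), both $r$ and $\mathbf 1_Jr(\cdot-z)$ have uniformly bounded variation in time. Integration by parts therefore gives
$$
\|\psi*r\|_1+\|\check\psi*(\mathbf 1_Jr(\cdot-z))\|_1\le CM\delta\eta B.\tag{14}
$$
Both convolutions are bounded pointwise by $C\eta$. Conditions (a)–(c) thus hold with a constant $K$ that does not depend on $\eta$.

*Step 2: Drift.* We bound the terms of (11), using constants that do not depend on $M$, $\delta$ or $\eta$.

- By Lemma 6 and (14), the first term is at least $c\eta B\,\mathbf 1\{z\notin(0,B]\times V\}-CM\delta\eta B-o(B)$.
- On $(0,B]\times V$ we have $-\psi\ge\varepsilon/2$, so the second term is at least $c\varepsilon(T-B)\ge c\eta B$. Elsewhere it is at least $-C(\delta+1/M)\eta B$.
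- By (12), $|\Phi|\le CT\varepsilon m\le C\delta\eta B$.

Choosing $M$ large and then $\delta$ small gives $\inf_zI(z)\ge c\eta B$.

*Step 3: Truncation.* Lemma 2(1) gives $T\ge B/\mathcal E(m)\ge cB(B^2/T)^{\gamma/d}$. Hence $T/B\ge cB^{\gamma/(d+\gamma)}$.

Cover $J\times\mathcal S$ by $B^{O(1)}$ small cells. Fix a cell and a sign, and let $g$ be the upper envelope of $\pm\psi(x-\cdot)$ as $x$ ranges over the cell. For sufficiently small cells,
$$
\pm(\psi*\tilde N)(x)\le\tilde N(g)+\tfrac18,\qquad\|g\|_\infty\le B/T,\qquad\|g\|_2^2\le2B/T.
$$
Apply Lemma 4(1) to $c\sqrt{T/B}\,g$. It gives $\mathbb P_\tau(\tilde N(g)>1/8)\le Ce^{-c\sqrt{T/B}}$.

Also $\|\bar\theta\|_\infty\le C\eta\le1/4$ for small $\eta$. Therefore $f=f^\circ$ and $G=0$ with probability at least $1-B^{-3}$. Lemma 5 gives $Z\ge(c\eta-C_K\eta^2)B$ with probability at least $1-2B^{-3}$. Fix $\eta$ small and take $C_1\ge\eta^{-2}$. ∎

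**Lemma 8 (Second design).** *If $\alpha\ge B^{-1/2}$ and $\chi=o(\alpha)$, there is a design with $t_2\le\tau+CB/\alpha^2$ and $\mathbb P_\tau(Z<cB)\le2B^{-3}$.*

*Proof. Step 1: A score for the true clusters.* Let $r_\infty=\mu_0/(1-\alpha)+\Delta\rho_\infty$ and $\bar r=\int_{\mathcal S} r_\infty$. Define the even function
$$
\Gamma=\bar r\,(R+\check R+R*\check R).
$$
The map $\alpha\mapsto\Gamma/\alpha$ is continuous from $[0,\bar\alpha]$ into $L^1$, with value $\bar r(\kappa+\check\kappa)$ at zero.

We claim that $\Gamma/\alpha$ is never spatially constant on $\{u>0\}$. At $\alpha=0$ this is Assumption 1. For $\alpha>0$, the space-time Fourier transform of $\Gamma$ is $\bar r(|1-\alpha\hat\kappa|^{-2}-1)$. Spatial constancy would force $|1-\alpha\hat\kappa|=1$ at every nonzero spatial frequency.

The function $W=\sum_{j\ge1}(\alpha\kappa)^{*j}/j$ has transform $-\log(1-\alpha\hat\kappa)$, so $W+\check W$ would be spatially constant. As $W$ vanishes for $u\le0$, it would be spatially constant itself. Then $\hat\kappa$ would vanish at all nonzero spatial frequencies, contradicting Assumption 1.

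By compactness of $[0,\bar\alpha]$, there are $c_1>0$ and a finite family of balanced step functions on $\mathcal X$, bounded by one, such that for each $\alpha$ some member $\psi_0$ satisfies $\int\psi_0\Gamma\ge4c_1\alpha$.

*Step 2: Construction.* Let $a$ be the power of two in $(\alpha/2,\alpha]$. Put $T=B/a^2\le4B^2$ and $J=(\tau',\tau'+T]$. We will choose constants $U,M,m,M'$ in this order, with $U$ an integer exceeding the time support of $\psi_0$. With $V$ from Lemma 6, set
$$
\psi_1=\psi_0-M\,\mathbf 1_{(0,U]}(u)\big(\mathbf 1_V(v)-|V|\big),
$$
$$
\psi=\eta a\psi_1,\qquad\theta=\eta a\big(M'\theta_{m,T}-\mathbf 1_J\cdot[\psi_1*r_\infty]\big).
$$
Here $r_\infty$ is regarded as constant in time on all of $\mathbb R$.

Since $r$ converges exponentially fast after $\tau$,
$$
\|\bar\theta-\eta aM'\theta_{m,T}\|_1\le C\eta a(1+T\chi)=o(B).
$$
The functions $\theta$, $\bar\theta$ and $\psi$ are all $O(\eta a)$. Conditions (a)–(c) therefore hold with $\varepsilon=C\eta a$, $n=U$, and $K$ independent of $\eta$.

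*Step 3: Drift.* Integrating (10) over space gives
$$
\int_{\mathcal S}\sigma(x,x-z')\,ds=\Gamma(z')+O(e^{-c(t-\tau)})\qquad(t>\tau,\ 0<u'\le U).
$$
Thus $\Phi(0)=T\int\psi\Gamma+O(1)$.

In the rest of this step, measure all terms in units of $\eta aT$. By (12), we can choose $U$ so that $\psi_0$ contributes at most $c_1\alpha$ to $|\Phi(z)|$ when $u>U$. The other part of $\psi_1$ contributes at most $CMm\alpha$ at any lag. Whenever $Mm$ is small enough,
$$
\Phi(0)\ge3c_1\alpha,\qquad|\Phi(z)|\le2c_1\alpha\ \text{ for }u>U,\qquad|\Phi(z)|\le C\ \text{ for all }z,
$$
with $C$ independent of $M$ and $m$.

By Lemma 6, the first term of (11) is at least $\frac12M'|\Delta|\mathcal E(m)\mathbf 1\{v\notin V\}-o(\alpha)$. There are three cases.

- If $u>U$, then $\psi(z)=0$, and $I(z)\ge c_1\alpha-o(\alpha)$.
- If $u\le U$ and $v\in V$, then $-\psi_1(z)\ge M/2-1$. Hence $I(z)\ge c(M/2-1)-C\ge1$ for large $M$. Fix such an $M$, and then fix $m\le1/2$ with $Mm$ small.
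- If $u\le U$ and $v\notin V$, then $I(z)\ge\frac12M'|\Delta|\mathcal E(m)-C\ge1$ for large $M'$.

In the original units, $\inf_zI(z)\ge c\eta a\alpha T\ge c\eta B$.

*Step 4: Truncation.* Let $N_j$ count the events in $(j-1,j]\times\mathcal S$. On that interval,
$$
\sup_s|f^\circ|\le\Xi_j:=C\eta a\,(1+N_{j-U}+\dots+N_j).
$$
Hence $|f-f^\circ|\le\Xi_j\mathbf 1\{\Xi_j>1/2\}\le2\Xi_j^2$. For every $0\le u\le u_0$, Young's inequality gives
$$
N(|f-f^\circ|(\cdot+z))\le2\sum_{j\in J}\big(N_{j-\lfloor u\rfloor}+N_{j-\lfloor u\rfloor-1}\big)\Xi_j^2\le C\eta^2a^2\sum_j\big(1+(N_j-\mathbb EN_j)^4\big).
$$
The last sum runs over a fixed range of $O(T)$ integers that does not depend on $z$. By Lemma 4(2) with $l=4$ and $n=2$, it is at most $CT$ with probability at least $1-B^{-3}$.

On that event, $G\le C\eta^2B$. Apply Lemma 5 with a small fixed $\eta$ and $C_1\ge\eta^{-2}$. ∎

*Proof of Theorem 2.* Let $B_j=2^j\lceil C_1b\rceil$ for $j\ge0$. If $D^*(b,\tau)\le b/\alpha^2$, use Lemma 7 at each $B=B_j$. Otherwise use Lemma 8; in that case $\alpha^2\ge b/D^*(b,\tau)\ge1/b$.

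For Part 1, take $1/h=\lceil B^{2/\gamma}\rceil$. Then $\chi\le2B^{-2}$, so the relevant lemma applies. Give the $j$th design the penalty $j+1$, and give all other designs infinite penalty.

For Part 2, take $1/h=\lceil B^{1/(d+\gamma/2)}\rceil$, so that $\chi=o(B^{-\gamma/(d+\gamma)})$. Lemma 2(3) gives $B/D^*(B,\tau)\ge cB^{-\gamma/(d+\gamma)}$. When Lemma 8 is used, it also gives
$$
\alpha\ge\alpha^2\ge b/D^*(b,\tau)\ge cB^{-\gamma/(d+\gamma)}.
$$
The relevant lemma again applies. The universal penalty of the design is
$$
O\big(\log(2+\tau)+h^{-d}\log B\big)\le Cb+o(B).
$$

In both parts, for large $C_1$, the $j$th design fails to reach its threshold with probability at most $2B_j^{-3}$. It ends by time $\tau+CB_j^2$.

Lemma 2(2) and (4) imply $D^*(B_0,\tau)\le CD^*(b,\tau)$. The design with $j=0$ therefore ends by time $\tau+C\min\{D^*(b,\tau),b/\alpha^2\}$. Considering the first successful index $j$, we obtain
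$$
\mathbb E_\tau(\nu-\tau)_+\le C\min\{D^*(b,\tau),b/\alpha^2\}+C\sum_{j\ge0}B_{j+1}^2B_j^{-3},
$$
and the series is $O(1/b)$.

Up to time $\tau$, the law $\mathbb P_\tau$ agrees with a member of $\mathcal Q$. Lemma 1 gives $\mathbb P_\tau(\nu>\tau)\ge1-1/A$. Dividing by this probability proves the theorem. ∎
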